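# Rounds of Selection for Adjacent-Model Fitness Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An adjacent-model fitness function on circular strings of length $N$ over an alphabet $\Sigma$ is a sum of $N$ component functions, each depending on $K+1$ consecutive symbols. We ask how many parallel rounds of selection are needed, in the worst case, to optimize such a function when selection reveals only which of two equally large groups of strings has the greater total fitness. Fix $|\Sigma|\ge2$ and $K\ge1$, and let $w=|\Sigma|^K$. If polynomially many comparisons between groups of up to $w$ strings are allowed, the answer is exactly $w$ for all large $N$. With $r<w$ rounds, $2^{\Theta(N^{1/r})}$ comparisons are needed. If the polynomially many comparisons must be between single strings, the answer is $(1+o(1))\log N/\log\log N$. Our algorithm also shows that, for fixed $\Sigma$ and $K$ and integer tables written in binary, optimization is in uniform $\mathrm{NC}^1$. The decision problem is $\mathrm{NC}^1$-complete when $w\ge5$ and is in $\mathrm{TC}^0$ when $w\le4$.

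## 1 Introduction

Many evolutionary algorithms use fitness only through comparisons, and all the comparisons of one generation can be made at once. The number of generations therefore measures how sequential an optimization problem is. We determine this number for a standard class of fitness functions.

Let $\Sigma$ be an alphabet of $q\ge2$ symbols. Following Thompson and Wright (1996), we call $f$ an *adjacent-model* function if
$$f(a_0,\dots,a_{N-1})=\sum_{i=0}^{N-1}f_i(a_i,\dots,a_{i+K}),$$
where the indices are taken mod $N$ and the tables $f_i$ are arbitrary. Random tables give the adjacent *NK* landscapes of Kauffman (1993). Thompson and Wright optimize $f$ by a dynamic program that shortens the string step by step, each step using the outcome of the one before. How much of this dependence is necessary?

We hide the tables and let an algorithm make *comparisons*. A comparison of size $g$ names two groups of $g$ strings and learns which has the greater total fitness, or that they tie. Comparisons are made in rounds. The obvious $r$-round method solves blocks of $N^{1/r}$ positions exhaustively, then blocks of blocks, and so on. It uses $2^{O(N^{1/r})}$ comparisons of size 1 when $r$ is fixed.

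For fixed $q$ and $K\ge1$, with $w=q^K$, we prove the following worst-case results.

1. For $r<w$, the obvious method is optimal up to the constant in the exponent, however large the groups are. At $r=w$, the cost drops to polynomially many comparisons of size at most $w$ (Theorems 4.5 and 5.5).
2. If the groups are small, there is no such drop at any fixed $r$. Here small means fewer than $q$ strings when $K=1$, and fewer than $\lfloor w/2\rfloor$ when $K\ge2$ (Theorem 5.6).
3. There is also no such drop in the other polynomial case of Thompson and Wright, where $f_i$ depends on position $i$ and one arbitrary other position (Theorem 5.8).
4. For explicit integer tables written in binary, an optimal string can be computed in uniform $\mathrm{NC}^1$, and in $\mathrm{TC}^0$ if $w\le4$. For $w\ge5$ the decision problem is $\mathrm{NC}^1$-complete (Theorems 4.7 and 5.2).

As an example, let $\Sigma=\{0,1\}$ and $K=1$. Our first round learns, for each $i$, the sign of
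$$f_i(0,0)+f_i(1,1)-f_i(0,1)-f_i(1,0).$$
This compares two parents, which differ only at positions $i$ and $i+1$, with their two children under a crossover between those positions. The second round ranks polynomially many single strings, and the optimum is then known. If both rounds may only rank single strings, $2^{\Theta(\sqrt N)}$ comparisons are needed.

Rounds of comparisons go back to Valiant (1975). Ranking-based and parallel black-box models were studied by Doerr and Winzen (2014) and by Badkobeh, Lehre and Sudholt (2014). The closest work we know is that of Cohen-Addad et al. (2025). They optimize a linear function over any set system with polynomially many adaptive comparisons of single solutions, and they show that nonadaptive algorithms for weighted minimum cut need exponentially many. Crona et al. (2017) study when a ranking determines signs like the one displayed above.

For explicit tables, multiplying $(\max,+)$ matrices in a balanced tree gives $\mathrm{AC}^1$ circuits, that is, depth $O(\log N)$ with unbounded fan-in. Such products underlie parallel Viterbi decoding (Fettweis and Meyr, 1989). This is the best earlier bound that we know for binary weights. The logarithmic-space bound of Elberfeld, Jakoby and Tantau (2010) applies to unary weights.

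Several of our ingredients have precedents. Maleki, Musuvathi and Mytkowicz (2014) parallelize dynamic programs whose $(\max,+)$ products fall quickly to rank one; we must also handle products that never do. Our induction on width is in the spirit of the factorization forests of Simon (1990), which concern finite semigroups. Coppersmith and Elkin (2006) count branchings of unique shortest paths, as we do in Lemma 4.3. Hard instances that reveal one level per round appear in Karp, Upfal and Wigderson (1988). Trading nesting depth for width is also a known device; see Komarath, Mittal and Sarma (2026) for a min-plus version.

## 2 Applications

Consider an evolutionary algorithm with polynomial population size that uses only the ranking of the strings it has seen. Each generation is one round of comparisons of size 1. By Corollary 5.7, it needs $(1-o(1))\log N/\log\log N$ generations on some binary adjacent-model function with $K=1$, whatever its crossover and mutation operators are. Two rounds suffice once a pair of parents can be compared with their pair of children.

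The circuit bound applies to $(\max,+)$ products of integer matrices $A_1,\dots,A_n$ of a fixed dimension $q$. Take $K=1$, use the matrices as the first $n$ tables, and close the circle with a table that gives a large bonus to the pair $(v,u)$. An optimal string yields the $(u,v)$ entry of the product. So this product is computable in $\mathrm{NC}^1$, and hence in logarithmic space, with the entries written in binary.

The same holds for Viterbi decoding with a fixed number of states and integer branch metrics. It also holds for weighted constraint satisfaction over a fixed alphabet, when an ordering of constant bandwidth is given.

## 3 Formalization

Throughout, $q$ and $K$ are fixed, $N\ge4K$, and implied constants may depend on $q$ and $K$.

A *comparison* $L$ of size $m$ consists of strings $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Its answer is the sign of
$$L(f)=\sum_j f(x_j)-\sum_j f(y_j).$$
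Adding a constant to a table changes no answer, so we allow negative entries. The comparisons of a round may depend only on the answers from earlier rounds.

Consider randomized algorithms that use $r$ rounds of comparisons of size at most $g$, and that output an optimal string with probability at least $2/3$ for every adjacent-model $f$. Let $Q(N,r,g)$ be the least worst-case number of comparisons made by such an algorithm. All our upper bounds are deterministic.

A *trellis* is a weighted directed graph whose vertices form layers $V_t$, $t\in\mathbb Z_n$. The edges of *step* $t$ go from $V_t$ to $V_{t+1}$, and there are no parallel edges. The *width* is $\max_t|V_t|$. A *tour* is a closed path that goes around once.

An *interval* $[i,j]$, where $i\le j\le i+n$, consists of layers $i,\dots,j$ and the steps between them. Its *interior* is $[i+1,j-1]$, which may be empty. A path *across* the interval has one edge in each of its steps.

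The trellis $T$ of $f$ has $N$ layers, each a copy of $\Sigma^K$. In step $t$, the word $(a_t,\dots,a_{t+K})$ is an edge of weight $f_t(a_t,\dots,a_{t+K})$ from its first $K$ symbols to its last $K$ symbols. Tours of $T$ correspond to strings, and the weight of a tour is its fitness. Every vertex has a path to every vertex $K$ or more steps later.

For the algorithms, we break ties by numbering the edges of $T$ and replacing the weight $x$ of edge $e$ by the pair $(x,2^e)$, ordered lexicographically. The algorithm knows the second coordinates. Distinct tours, and distinct paths with the same ends across an interval, now have distinct weights.

A *best path* is the heaviest path between its two ends across an interval. Subpaths of best paths, and of the best tour, are best paths.

A *contraction* is a trellis whose layers are subsets of some of the layers of $T$, in the same cyclic order. Each of its edges stands for a known path of $T$ with the same ends and weight. An interval of a contraction is *short* if it covers at most $N-2K$ steps of $T$, and *long* otherwise. We require every step of a contraction to be short. The trellis $T$ is itself a contraction.

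## 4 Algorithms

### 4.1 The block method

Two tours of a contraction can be compared directly, since they stand for strings. The next lemma lets us compare paths.

**Lemma 4.1** *Suppose two lists of $m$ paths across a short interval have the same multiset of initial vertices and the same multiset of final vertices. Then one comparison of size $m$ determines how their total weights compare.*

*Proof.* Fix a vertex $z$ of $T$ that lies $K$ steps after the interval. Fix a path from each final vertex to $z$. At least $K$ steps remain, so we can also fix a path from $z$ to each initial vertex. These paths complete all $2m$ paths to tours, and they add the same total weight to both lists. □

**Theorem 4.2** *For all $r\ge1$, $Q(N,r,1)\le N\,2^{O(N^{1/r})}$.*

*Proof.* Let $m=\lceil N^{1/r}\rceil$, and start with $T$. While the current contraction has $n>m+2K$ steps, cut it into $\lceil n/m\rceil$ blocks of at most $m$ steps. Each block is short. In one round, compare all pairs of paths with the same ends across each block. Then replace each block by one step whose edges are its best paths. This preserves the best tour.

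After at most $r-1$ rounds, at most $m+2K$ steps remain, and we compare all pairs of tours. In total there are $O(Nw^{2m+4K})$ comparisons. □

### 4.2 Reducing the width

The block method reduces the length of the trellis in each round. We now reduce its width instead. The idea is that on any interval, either the best paths leave some vertex unused, or they follow locally optimal matchings at all but a bounded number of steps.

Let a contraction have width at most $k$. Call a step *full* if both of its layers have $k$ vertices and its edges contain a perfect matching. The contraction is *$k$-marked* if a perfect matching of maximum weight has been chosen in every full step. The chosen edges are *straight*, and all other edges are *turns*. Put $D_k=k^4\,k!$.

**Lemma 4.3** *Let $I$ be a short interval of a $k$-marked contraction. Suppose that every layer of $I$ has $k$ vertices, and that each of these vertices lies on a best path across $I$. Then every best path across $I$ has at most $D_k$ turns.*

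*Proof.* There are at most $k^2$ best paths across $I$. Let $H$ be their union. In each step, $H$ covers all vertices of both layers. So if $H$ is not a perfect matching in some step, two best paths leave a common vertex by different edges there. They cannot meet again, because best paths are unique. Hence there are at most $s=\binom{k^2}{2}$ such steps.

The other steps form at most $s+1$ runs of consecutive steps. In a run, $H$ consists of $k$ disjoint best paths $P_1,\dots,P_k$. Give the vertices of $P_a$ the label $a$. The straight edges of each step $t$ of the run then define a permutation $\sigma_t$ of the labels. Their total weight is at least that of the edges of $H$ in this step.

We claim that fewer than $k!$ steps of the run have $\sigma_t\ne\mathrm{id}$. Otherwise, take the first $k!$ such permutations. Two of their $k!+1$ partial products coincide. So some stretch of consecutive steps has product $\mathrm{id}$ and contains a step with $\sigma_t\neq\mathrm{id}$.

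Across this stretch, the straight edges form $k$ paths with the same ends as the corresponding pieces of $P_1,\dots,P_k$, and with at least the same total weight. But none of these paths is heavier than its piece, and at least one differs from its piece and is therefore lighter. This contradiction proves the claim.

Within a run, $H$ has turns only where $\sigma_t\ne\mathrm{id}$. So a path in $H$ has at most $s+(s+1)(k!-1)\le D_k$ turns. □

Call a path or tour *simple* if it has at most $D_k+2K+2$ turns. A path is determined by its interval, its initial vertex and its turns. So a contraction with $n$ steps has only $n^{O(1)}$ simple paths and tours.

**Theorem 4.4** *Let $2\le k\le w$, and let $G$ be a $k$-marked contraction with $n$ steps. One round of $n^{O(1)}$ comparisons of size at most $k-1$ produces either the best tour of $G$ or a $(k-1)$-marked contraction with the same best tour.*

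*Proof.* We compare

(a) all pairs of simple tours, and

(b) all pairs of lists of at most $k-1$ simple paths to which Lemma 4.1 applies.

From (b) we learn the heaviest simple path, if there is one, between any two ends across any short interval.

Call a short interval *tame* if every best path across it, or across one of its subintervals, has at most $D_k$ turns. Otherwise call it *wild*. The empty interval is tame. Removing the first and last edges of a best path shows the following.

$(*)$ If a short interval has a tame interior, then all best paths across it are simple, and hence known.

This applies in particular to every minimal wild interval. It follows that a short interval is wild exactly when, across some subinterval, the heaviest simple path between some two ends has more than $D_k$ turns. So we know which intervals are wild.

For all minimal wild intervals simultaneously, delete those vertices of the interval that lie on no best path across it. No vertex of the best tour is deleted. Call a layer *thin* if fewer than $k$ of its vertices remain.

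A minimal wild interval has a best path across it with more than $D_k$ turns. By Lemma 4.3, it contains a thin layer. Therefore every short interval without a thin layer is tame. There are two cases.

*Case 1: some long interval has no thin layer in its interior.* Take a minimal such interval. Its interior is short and has no thin layer, so it is tame. Fewer than $2K$ steps lie outside the interval. The best tour therefore has at most $D_k+2+2K$ turns, and (a) has found it.

*Case 2: every long interval has a thin layer in its interior.* Every interval $[t,t+n]$ is long, so there are at least two thin layers. Consecutive thin layers bound a short interval with a tame interior. By $(*)$, we know all best paths across it.

Let $G'$ have the remaining vertices of the thin layers as its vertices, and the best paths between them as its edges. Then $G'$ is a contraction of width at most $k-1$. Its tours are tours of $G$, and the best tour of $G$ is one of them. A perfect matching in a full step of $G'$ is a list of $k-1$ simple paths of $G$. Any two such matchings in the same step were compared in (b), so we can mark $G'$. □

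Applying the theorem repeatedly gives the following algorithm.

```
BestTour(G)
/// G is a contraction. To optimize f, take G = T.

  in one round, compare all pairs of perfect matchings in each full step
  use the answers to w-mark G

  for k from w downto 2 do
    /// G is now k-marked.
    in one round, make the comparisons (a) and (b)
    find the minimal wild intervals and the thin layers
    if some long interval has no thin layer in its interior then
      return the heaviest simple tour
    G ← G'

/// G now has width 1.
  return the only tour of G
```

Algorithm 1

**Theorem 4.5** *For fixed $q$ and $K$, every adjacent-model function can be optimized deterministically in $w=q^K$ rounds, with $N^{O(1)}$ comparisons of size at most $w$.*

*Proof.* The first round of Algorithm 1 is possible by Lemma 4.1. It is followed by at most $w-1$ applications of Theorem 4.4. □

The degree of this polynomial grows rapidly with $w$. A larger constant number of rounds brings it close to 1.

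**Corollary 4.6** *For fixed $q$, $K$ and $\varepsilon>0$, there is a constant $r$ such that $Q(N,r,w)=O(N^{1+\varepsilon})$.*

*Proof.* Choose $c$ so that Algorithm 1 makes at most $n^c$ comparisons on a contraction with $n$ steps. Run the block method with $m=\lceil N^{\varepsilon/c}\rceil$, using Algorithm 1 in place of exhaustive comparison.

To find the best path from $u$ to $v$ across a block, when a path exists, restrict the end layers to $u$ and $v$. Close the block with a fixed path of $T$ from $v$ to $u$, cut into two short steps, and find the best tour. There are at most $\lceil c/\varepsilon\rceil$ stages of $w$ rounds each, and $O(Nm^c)$ comparisons. □

### 4.3 Circuits

Circuit classes are DLOGTIME-uniform. We use the following facts from Barrington (1989) and Barrington, Immerman and Straubing (1990).

- First-order definable operations, counting, and iterated addition of binary integers are in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$. Both classes are closed under composition.
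- Iterated multiplication in a fixed finite group is in $\mathrm{NC}^1$. It is in $\mathrm{TC}^0$ if the group is solvable.
- Distinguishing whether a product of elements of $S_5$ is the identity or a fixed 5-cycle is $\mathrm{NC}^1$-hard under $\mathrm{AC}^0$ reductions.

**Theorem 4.7** *For fixed $q$ and $K$, an optimal string of an adjacent-model function, given by integer tables in binary, can be computed in $\mathrm{NC}^1$. If $q^K\le4$, it can be computed in $\mathrm{TC}^0$.*

*Proof.* Number the edges of $T$ by $0,\dots,E-1$, and give edge $e$ of weight $x$ the new weight $2^Ex+2^e$. This breaks ties as required. We store each edge of a contraction as its path in $T$. Algorithm 1 has a constant number of iterations, so it suffices to implement one of them.

The marking is found by comparing at most $k!$ sums in each step. Number the vertices in each layer. Associate with each full step the element of $S_k$ given by its straight edges, and with every other step the identity. Compute the products of these elements over all intervals in parallel. This can be done in $\mathrm{NC}^1$, and in $\mathrm{TC}^0$ for $k\le4$, since $S_4$ is solvable.

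The rest is in $\mathrm{TC}^0$. A simple path has a name of $O(\log N)$ bits, consisting of its interval, initial vertex and turns. Given the products, first-order formulas tell whether a name denotes a path and which vertex that path visits in each layer. Its weight is an iterated sum. We can thus select the heaviest simple tour, and the heaviest simple path between each pair of ends.

By the characterization following $(*)$, the wild intervals are then first-order definable. So are the deleted vertices, the thin layers, the test for Case 1, and the edges of $G'$. Finally, we renumber the layers by counting. □

## 5 Lower Bounds

### 5.1 Wirings

Write a vertex of layer $t$ of $T$ as the word whose coordinate $j\bmod K$ is $a_j$, for $t\le j<t+K$. Step $t$ then overwrites coordinate $t\bmod K$ with an arbitrary symbol. We call the $w$ words *lanes*, and number them from 0.

A *wiring* of length $\lambda\le N-K$ declares each edge of the first $\lambda$ steps valid or invalid. Every path across these steps extends to a tour.

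We build wirings from *moves*. At each stage some lanes are in use. A move permutes the lanes, or does one of the following:

- it *splits* a used lane $a$ into $a$ and an unused lane $b$;
- it *merges* two used lanes $a$ and $b$ into $a$;
- it *crosses* two used lanes, joining each of them to both.

The other used lanes continue unchanged, and all remaining edges are invalid.

**Lemma 5.1** *Every move can be wired in $O(1)$ steps. The valid edges form disjoint paths, except in the single step where a split, merge or cross takes place.*

*Proof.* Suppose that $a$ and $b$ differ in one coordinate. Among any $K$ consecutive steps, one overwrites that coordinate, and it contains all four edges between the two lanes. There we can exchange, split, merge or cross them.

These exchanges generate all permutations of the lanes, because the Hamming graph on $\Sigma^K$ is connected. For general $a$ and $b$, first permute the lanes so that the two differ in one coordinate, and undo the permutation afterwards. □

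**Theorem 5.2** *Fix $q$ and $K$ with $q^K\ge5$. Deciding whether an adjacent-model function with integer tables attains at least a given value is $\mathrm{NC}^1$-complete under $\mathrm{AC}^0$ reductions.*

*Proof.* Membership follows from Theorem 4.7. Given a sequence of elements of $S_5$, wire each as a permutation of five lanes, padded to a common length divisible by $K$. At each end add $K$ steps in which only lane 0 continues. Give valid edges weight 1 and all other edges weight 0, and take $N=\lambda+4K$. The value $\lambda$ is attained exactly when the product fixes lane 0. □

### 5.2 Hiding one level per round

The *flow* of a comparison $L$ on an edge or vertex is the number of the $x_j$ that use it minus the number of the $y_j$ that use it. Thus $L(f)$ is the sum of flow times weight over all table entries. Flow is conserved at each vertex and sums to zero over each layer. If $L$ has size at most $g$, the positive flows in any one step sum to at most $g$. Call $L$ *legal* if its flow on every invalid edge is zero.

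Fix $r$, $g$ and an integer $n\ge1$, and let $d=r+1$. Our hard functions have the form
$$f=\sum_{\ell=0}^d B^{\,d-\ell}f^{(\ell)},$$
where the $f^{(\ell)}$ have integer tables. The function $f^{(0)}$ gives the $e$-th invalid edge the weight $-(g+1)^e$. Hence $L(f^{(0)})\ne0$ for every illegal $L$ of size at most $g$.

For $\ell\ge1$, the function $f^{(\ell)}$ is determined by independent random data $\omega_1,\dots,\omega_\ell$. Each $\omega_\ell$ consists of independent fair bits and independent *magnitudes*, which are uniform in $\{1,\dots,2^n\}$. Once everything else is fixed, $f^{(\ell)}$ is an affine function of the magnitudes of $\omega_\ell$. Unspecified weights are zero, and a weight placed on a vertex is added to every edge leaving it.

We take $B$ larger than $2g$ times the largest possible value of $|f^{(\ell)}|$ for $\ell\ge1$. Then the sign of $L(f)$ is the sign of the first nonzero $L(f^{(\ell)})$.

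**Lemma 5.3** *Suppose the following two conditions hold.*

*(i) For each $1\le\ell\le r$, each value of $\omega_1,\dots,\omega_{\ell-1}$, and each legal $L$ of size at most $g$, one of two alternatives holds. Either $L(f^{(m)})$ is identically zero for all $m>\ell$, or, with probability at least $1-2^{-n}$ over the bits of $\omega_\ell$, some magnitude of $\omega_\ell$ has a nonzero coefficient in $L(f^{(\ell)})$.*

*(ii) For each value of $\omega_1,\dots,\omega_r$, each string is optimal with probability at most $1/2$.*

*Then an $r$-round algorithm with comparisons of size at most $g$ and success probability at least $2/3$ needs at least $2^n/12$ comparisons.*

*Proof.* Fix the algorithm's coins. We may assume that it makes at most $Q$ comparisons whatever answers it receives. Consider an artificial run, in which a comparison $L$ of round $\ell$ is answered by the sign of the first nonzero number among $L(f^{(0)}),\dots,L(f^{(\ell)})$, or by 0 if there is none.

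In this run, the comparisons of round $\ell$ depend only on $\omega_1,\dots,\omega_{\ell-1}$. The output does not depend on $\omega_d$, so by (ii) it is optimal with probability at most $1/2$.

An answer in round $\ell$ can be false only if $L$ is legal, the first alternative of (i) fails, and $L(f^{(\ell)})=0$. A magnitude with a nonzero coefficient has at most one value that makes $L(f^{(\ell)})$ vanish. So, given the earlier data, each answer is false with probability at most $2\cdot2^{-n}$.

If no answer is false, the artificial run is the real one. Averaging over the coins gives $2/3\le1/2+2^{1-n}Q$. □

We need one more construction. A *bond* on $k\ge2$ lanes, indexed by $\mathbb Z_k$, has one route from lane $a$ to lane $a$ and one from $a$ to $a+1$, for each $a$. We require a step in which its $2k$ routes use distinct edges. Bonds can be wired in three situations:

- If $k=2$, a cross is a bond.
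- If $K=1$ and $k\le q$, a single step is enough.
- If $2k\le w$, split each lane $a$ into $a$ and a spare lane $a'$, wait $K$ steps, and then merge each $a'$ into $a+1$.

A *braid* is a sequence of layers, called *stations*, with consecutive stations joined by bonds. Each bond has a hidden bit $s$. Its routes $a\to a+s$ are *right*, and the others are *wrong*. A *track* is a path that takes only right routes.

A *lock* in a braid consists of stations $p_0<\dots<p_n$, one designated bond between each $p_{j-1}$ and $p_j$, and magnitudes $h_{j,a}$ for $1\le j\le n$ and $a\in\mathbb Z_k$. Let $\delta_j$ be the sum of the bits of all bonds between $p_{j-1}$ and $p_j$. The lock places

- weight $h_{j,a}$ on lane $a$ at station $p_{j-1}$,
- weight $-h_{j,a}$ on lane $a+\delta_j$ at station $p_j$, and
- weight $-n2^n-1$ on each wrong route of a designated bond.

A track receives total weight zero from the lock. A valid path that takes a wrong route at a designated bond receives negative total weight.

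**Lemma 5.4** *Fix a comparison and the bits of the undesignated bonds. Let $\varphi_j\in\mathbb Z^k$ be the vector of flows at station $p_j$. Suppose that each $\varphi_j$ has coordinate sum zero, and that some $\varphi_j$ is nonzero. Then, with probability at least $1-2^{-n}$ over the designated bits, some $h_{j,a}$ has a nonzero coefficient.*

*Proof.* The coefficient of $h_{j,a}$ is $\varphi_{j-1}(a)-\varphi_j(a+\delta_j)$. All coefficients can vanish only if the $\varphi_j$ are cyclic shifts of one another, and so are all nonzero. A nonzero vector with sum zero changes when it is shifted by one place. Hence, for each $j$, at most one value of the $j$-th designated bit makes the coefficients of all the $h_{j,a}$ vanish. These $n$ bits are independent. □

### 5.3 Fewer than $w$ rounds

**Theorem 5.5** *There is a constant $C=C(q,K)$ such that, if $1\le r<w$, $n\ge1$ and $N\ge Cn^r$, then $Q(N,r,g)\ge2^n/12$ for every $g$. Hence $Q(N,r,g)=2^{\Theta(N^{1/r})}$ for $r<w$.*

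*Proof.* We define gadgets that begin with a split of lane 0 and end with a merge back into lane 0. The two edges of the split are the gadget's *options*.

- A gadget of level 1 splits into lanes 0 and 1 and merges them again.
- A gadget of level 2 splits into lanes 0 and 1, runs them through a braid of $n$ crosses that forms one lock, and merges them. The lock's bits and magnitudes belong to $\omega_1$, and its weights to $f^{(1)}$.
- A gadget of level $\ell\ge3$ splits into lanes 0 and $\ell-1$. Lane 0 passes through $n$ gadgets of each of the levels $1,\dots,\ell-1$, which we call its children. Meanwhile lane $\ell-1$ continues unchanged. The two lanes then merge.

Each gadget of level $\ell$ has its own bit and its own magnitude $h$ in $\omega_\ell$. The bit declares one option wrong, and that option has weight $-h$ in $f^{(\ell)}$.

Our wiring is one gadget of level $d=r+1$. It uses $d\le w$ lanes and $O(n^r)$ steps.

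On valid paths every $f^{(\ell)}$ is at most zero, and all of them vanish on the path that takes only right options and routes. So an optimal string takes the right option of the outermost gadget. This proves (ii).

For (i), fix $\ell\le r$ and a legal $L$. If all options of gadgets of level greater than $\ell$ have flow zero, the first alternative holds. Otherwise, choose an outermost gadget of level greater than $\ell$ that has an option with nonzero flow.

The sum of its two option flows is zero. Indeed, this sum equals the flow on the lane-0 option of its parent, or the total flow in the first layer if it has no parent. So the two flows are $c$ and $-c$, with $c\ne0$.

If this gadget has level 2, then $\ell=1$ and Lemma 5.4 applies to its lock. If it has level at least 3, a nonzero flow passes through each of its $n$ children of level $\ell$. Each of them therefore has an option with nonzero flow. With probability at least $1-2^{-n}$, one of these options is wrong, and the corresponding magnitude has a nonzero coefficient.

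Lemma 5.3 gives the lower bound, and Theorem 4.2 gives the matching upper bound. □

### 5.4 Small groups

Let $g_0=q$ if $K=1$, and $g_0=\lfloor w/2\rfloor$ if $K\ge2$. In both cases $g_0\ge2$.

**Theorem 5.6** *There is a constant $C=C(q,K)$ such that, if $g<g_0$, $r,n\ge1$ and $N\ge C(n+1)^r$, then $Q(N,r,g)\ge2^n/12$. Hence $Q(N,r,g)=2^{\Theta(N^{1/r})}$ for every fixed $r$ when $g<g_0$.*

*Proof.* We use one braid on $k=g_0$ lanes. A segment of level 0 is a station. For $1\le\ell\le r$, a segment of level $\ell$ consists of $n+1$ segments of level $\ell-1$, joined by $n$ bonds of level $\ell$.

Each such segment carries a lock with these $n$ bonds designated. The lock's stations are the first stations of the first $n$ subsegments and the last station of the last subsegment. Its bits and magnitudes belong to $\omega_\ell$, and its weights to $f^{(\ell)}$.

The whole wiring consists of two segments of level $r$ joined by one bond of level $d$. The bit of this bond is $\omega_d$, and its wrong routes have weight $-1$ in $f^{(d)}$. There are $2(n+1)^r$ stations.

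Tracks have fitness zero, and strings that use an invalid edge have negative fitness. For a valid path that is not a track, let $\ell$ be the lowest level at which it takes a wrong route. Then $f^{(m)}=0$ for $m<\ell$ and $f^{(\ell)}<0$, so its fitness is negative. Thus optimal strings follow tracks, and (ii) holds.

For (i), fix $\ell\le r$ and a legal $L$ of size at most $g$. The flows on the $k$ lanes sum to zero at every station. If they are not all zero at some end station of a segment of level $\ell$, Lemma 5.4 gives the second alternative.

Suppose instead that they vanish at all such stations. Every weight of level greater than $\ell$ lies on one of these stations, or on a bond joining two of them. For such a bond, let $c(a,s)$ be the flow on the route $a\to a+s$. Conservation at its two stations gives
$$c(a,0)+c(a,1)=0,\qquad c(a,0)+c(a-1,1)=0 .$$
So $c(a,0)=c$ and $c(a,1)=-c$ for an integer $c$ independent of $a$. In the step where the routes use distinct edges, the positive flows sum to $k|c|$. This is at most $g<k$, so $c=0$. The first alternative of (i) therefore holds.

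Lemma 5.3 and Theorem 4.2 finish the proof. □

**Corollary 5.7** *Fix $q$, $K$ and $g<g_0$. With comparisons of size at most $g$, polynomially many comparisons suffice for $\lceil\log N/\log\log N\rceil$ rounds, and every algorithm with polynomially many comparisons needs $(1-o(1))\log N/\log\log N$ rounds.*

*Proof.* The first statement follows from Theorem 4.2. For the second, Theorem 5.6 shows that a polynomial bound forces $(N/C)^{1/r}=O(\log N)$. □

### 5.5 The $K=1$ case without adjacency

**Theorem 5.8** *Suppose that each $f_i$ may depend on position $i$ and one arbitrary other position, known to the algorithm. If $r,n\ge1$ and $N\ge(n+1)^r$, then an $r$-round algorithm with success probability at least $2/3$ needs at least $2^n/12$ comparisons, whatever the bound $g$ on their size.*

*Proof.* A tree of level 1 is a single node. A tree of level $\ell$ has a root of level $\ell$, with $n$ subtrees of each lower level. It has $(n+1)^{\ell-1}$ nodes. Assign a string position to each node of the tree of level $d=r+1$.

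For a node $v$ with parent $u$, the valid entries of $f_v(a_v,a_u)$ are $(0,0)$, $(0,1)$ and $(1,1)$. The last two are its options. The root's table depends only on its own symbol, and its valid entries are the two options 0 and 1. As in Theorem 5.5, each node has a random wrong option, whose weight at the node's level is minus a magnitude.

For a legal comparison, the option flows of the root sum to zero. Those of any other node sum to the flow on the option of its parent $u$ that has $a_u=1$. So the argument given for gadgets of level at least 3 proves (i).

Choosing right options from the root downwards gives a string of fitness zero. Hence every optimal string takes the right option at the root, which proves (ii). The proof of Lemma 5.3 uses only table entries, not adjacency, so it applies. □

## 6 Conclusion

For a fixed alphabet and fixed $K$, the number of sequential rounds needed to optimize an adjacent-model function with polynomially many comparisons is $|\Sigma|^K$, the number of states in a layer of its trellis, provided groups of that size can be compared. For $K=1$ the picture is complete. With a fixed number $r$ of rounds and groups of at most $g$ strings, the cost is polynomial if both $r\ge|\Sigma|$ and $g\ge|\Sigma|$, and it is $2^{\Theta(N^{1/r})}$ otherwise.

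These results also separate the two polynomial cases of Thompson and Wright. When the dependency graph is a cycle, a constant number of rounds suffices with polynomially many comparisons. When it may be a tree, no constant number does.

Three matters are left open. For $K\ge2$, we know only that the least group size allowing constantly many rounds and polynomially many comparisons lies between $\lfloor w/2\rfloor$ and $w$. We do not know whether the degree of the polynomial at exactly $w$ rounds can be made independent of $w$. Finally, our comparison lower bounds use table entries of very different magnitudes, so they do not determine the number of rounds needed for Kauffman's random tables.
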